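# Explicit stability thresholds and regions of attraction for semilinear single-track vehicle models with distributed tire friction dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers single-track vehicle models whose tires obey dissipative semilinear hyperbolic PDEs with continuously differentiable steady states. An equilibrium is known to be locally stable if the quasi-static model has a Hurwitz Jacobian and the tire time constant lies below a threshold. That threshold depends on the speed, so the result does not settle what happens as a vehicle drives faster. Here, an explicit parameter range is derived in which two sign conditions are necessary and sufficient for local exponential stability. At a fixed speed and for a small time constant, the known result is extended to every compact subset of the quasi-static region of attraction. For speed-independent nondimensional tire data, the high-speed asymptotics of the optimal threshold are found. They show that tire lag can destabilize a quasi-statically stable vehicle at all high speeds. For understeer equilibria with such tires, a scalar function of the yaw energy determines, under nondegeneracy and growth conditions, which part of the surrounding potential well is attracted at high speed.

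*Keywords:* Vehicle dynamics; distributed friction models; hyperbolic ODE-PDE systems; singular perturbation theory; averaging; region of attraction

## 1 Introduction

Most stability studies of road vehicles treat the tire force as an instantaneous function of slip (Pacejka 2012; Guiggiani 2023). The approximation can fail at low speed, where the memory of the contact patch produces micro-shimmy (Takács and Stépán 2013; Romano et al. 2024). At high speed it is usually accepted, because rubber crosses the patch very quickly.

Romano et al. (2026a) examined this argument for the semilinear ODE-PDE models of Romano et al. (2026c). Their small parameter is $\tau_z=\bar L/v_x$, the ratio of a contact length to the longitudinal speed. Their Theorem 3.1 states that, if the quasi-static Jacobian is Hurwitz, the equilibrium is locally exponentially stable for $\tau_z$ below some $\tau_z^*$. Their Remark 5 interprets this as a statement about high speeds.

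The theorem is local, has no converse, and does not identify the best threshold. Moreover, it varies $\tau_z$ with the rigid-body matrices held fixed, although these matrices contain $v_x$. As the speed grows, the quasi-static damping decays like $1/v_x$, exactly as fast as $\tau_z$. For an understeer vehicle, the limiting system is an undamped oscillator.

The general results of Tang and Mazanti (2017), Arias, Marx, and Mazanti (2023), and Marx (2024) do not cover this limit, since they concern linear systems with a fixed, exponentially stable reduced model. For vehicles, spectral stability conditions are available in Romano et al. (2026c), and infinite-dimensional controllers in Romano et al. (2026b). The influence of tire lag on linear handling models is a classical subject (Sill and Ayalew 2009; Laghari, Sorniotti, and Parker 2010; Pacejka 2012). The weak yaw damping of fast understeer vehicles is also well known; see Williams (2026) for a recent discussion.

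This paper obtains three results. All assume dissipative tires with continuously differentiable steady states, in a form weaker than that of Romano et al. (2026a).

1. Theorem 3.1 gives a necessary and sufficient condition for local exponential stability in an explicit range of $(v_x,\tau_z)$. It implies the earlier theorem. For speed-independent tire data and a quasi-static model that is stable at all high speeds, Corollary 3.1 computes the limit of $v_x\tau_z^*$ for the optimal threshold.
2. Theorem 3.2 holds at a fixed speed, for a Hurwitz Jacobian and small $\tau_z$. It extends the exponential estimate to any compact subset of the quasi-static region of attraction, and to tire deformations of order $1/\tau_z$.
3. Theorem 3.3 treats understeer equilibria with speed-independent tire data as $v_x\to\infty$. It bounds the region of attraction from inside and, under global growth bounds, from outside. The bounds match when an explicit averaged damping, positive at the equilibrium, changes sign at its first zero.

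Several tools are borrowed. The change of variables in Section 3.2 is a state-dependent version of the forwarding transformation of Marx (2024) and Marx and Cerpa (2024), which goes back to Mazenc and Praly (1996). Theorem 3.2 is in the spirit of the finite-dimensional result of Hoppensteadt (1966) and uses a standard converse Lyapunov construction (Khalil 2002). Section 3.4 uses classical finite-time averaging (Sanders, Verhulst, and Murdock 2007).

Section 2 presents the model and the assumptions. Section 3 contains the stability analysis, and Section 4 its consequences for feedback. Section 5 evaluates the criteria for Dahl tires, and Section 6 concludes.

### Notation

The Euclidean norm is $|\cdot|$. The space $\mathcal H=L^2((0,1);\mathbb R^2)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$; the latter also denotes operator norms. Spaces are complexified in spectral arguments. The letter $c$ denotes positive constants that may change from line to line. Throughout,
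$$\epsilon=1/v_x,\qquad \tau=\tau_z=\bar L\epsilon .$$

## 2 Model description and preliminaries

Section 2.1 recalls the model. Section 2.2 states the assumptions and defines the coefficients used in the stability criteria.

### 2.1 Model description

Let $X=(\beta,r)$ collect the sideslip angle and yaw rate, $U=(\delta_1,\delta_2)$ the steering angles, and $z\in\mathcal H$ the front and rear bristle deflections. The model of Romano et al. (2026a), with rigid or flexible carcass, is
$$
\dot X=A_1X+G_1\bigl[\mathscr K(\alpha)z+h_1(\alpha)\bigr],\qquad
\tau\dot z=\mathscr A(\alpha)z+h_2(\alpha),\qquad
\alpha=A_2X+G_2U. \tag{1}
$$
Here $G_2=-\operatorname{diag}\{1,\chi\}$ with $\chi\in\{0,1\}$, and
$$
A_1=\begin{bmatrix}0&-1\\0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}1&\epsilon l_1\\1&-\epsilon l_2\end{bmatrix},\quad
G_1=-\begin{bmatrix}\epsilon/m&\epsilon/m\\ l_1/I_z&-l_2/I_z\end{bmatrix}.
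$$
The constants $m,I_z,l_1,l_2>0$ are the mass, the yaw inertia, and the distances from the center of gravity to the axles. The tire operators are
$$
\mathscr A(y)\zeta=-\Lambda\partial_\xi\zeta+\mathscr K_4\zeta+\Sigma(y)(\zeta+\mathscr K_3\zeta),\qquad
\mathscr K(y)=\mathscr K_1+\Sigma(y)\mathscr K_2 .
$$
The domain of $\mathscr A(y)$ is $\mathscr D=\{\zeta\in H^1((0,1);\mathbb R^2):\zeta(0)=0\}$, and $\Lambda$ is a positive diagonal matrix. The operators $\mathscr K_1,\mathscr K_2,\mathscr K_3:\mathcal H\to\mathbb R^2$ and $\mathscr K_4:H^1\to\mathbb R^2$ are bounded. The functions $\Sigma,h_1,h_2$ are locally Lipschitz. The tires are decoupled: the $i$-th component of each tire quantity involves only $y_i$ and $\zeta_i$.

The objects $\Lambda,\Sigma,h_1,h_2,\mathscr K_1,\dots,\mathscr K_4$ are called the *tire data*. They are held fixed whenever $v_x$ or $\bar L$ varies. For Dahl tires with a constant friction coefficient, varying $v_x$ at fixed $\bar L$ then amounts to driving the same vehicle at different speeds. If friction depends on the sliding velocity, the results at a given speed still apply, but those for $v_x\to\infty$ do not.

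### 2.2 Assumptions and preliminaries

**Assumption 2.1 (Dissipativity).** The operator $\mathscr A(0)$ generates a $C_0$-semigroup. There are $\omega>0$ and a bounded, self-adjoint, coercive operator $\mathscr Q$ on $\mathcal H$ such that
$$\langle\mathscr A(y)\zeta,\mathscr Q\zeta\rangle\le-\omega\|\zeta\|^2,\qquad y\in\mathbb R^2,\ \zeta\in\mathscr D .$$

Each $\mathscr A(y)$ then generates an exponentially stable semigroup, and
$$\|(s-\mathscr A(y))^{-1}\|\le\|\mathscr Q\|/\omega,\qquad \operatorname{Re}s\ge0. \tag{2}$$
For a constant input or a linear feedback, (1) has unique mild solutions, which continue as long as they remain bounded (Pazy 1983, Theorem 6.1.4). The steady deflection and force are
$$\hat z(y)=-\mathscr A(y)^{-1}h_2(y),\qquad \hat F(y)=\mathscr K(y)\hat z(y)+h_1(y).$$

**Assumption 2.2 (Regularity).** $\hat z\in C^1(\mathbb R^2;\mathcal H)$ and $\hat F\in C^1(\mathbb R^2;\mathbb R^2)$.

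Both assumptions hold in the setting of Romano et al. (2026a, Assumptions 2.1–2.3). There, $\mathscr Q$ must also be a multiplication operator, $\Sigma$ globally Lipschitz, and $\hat z'$ globally bounded.

Equilibria correspond to slip vectors $\alpha^\star$ with $l_1\hat F_1(\alpha_1^\star)=l_2\hat F_2(\alpha_2^\star)$. Each such vector is realized at every speed: take $r^\star=-\epsilon(\hat F_1+\hat F_2)/m$ and solve $\alpha^\star=A_2X^\star+G_2U^\star$ for $\beta^\star$ and $\delta_1^\star$. When the speed varies, $\alpha^\star$ is held fixed, and so is the lateral acceleration. Until Section 4, $U=U^\star$.

In the variables $x=(b,\varrho)=X-X^\star$ and $\zeta=z-\hat z(\alpha)$, the system reads
$$
\dot x=f(x)+G_1\mathscr K(\alpha)\zeta,\qquad
\tau\dot\zeta=\mathscr A(\alpha)\zeta-\tau\hat z'(\alpha)\dot\alpha,\qquad
\alpha=\alpha^\star+A_2x, \tag{3}
$$
where the quasi-static vector field is
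$$f(x)=A_1x+G_1[\hat F(\alpha^\star+A_2x)-\hat F(\alpha^\star)].$$
Since $\alpha$ is $C^1$ in time, (3) holds in the mild sense for every mild solution.

The *lag matrix*
$$N(y)=-\mathscr K(y)\mathscr A(y)^{-1}\hat z'(y)$$
is diagonal and continuous. For a scalar $b$, put
$$g_i(b)=\hat F_i(\alpha_i^\star+b)-\hat F_i(\alpha_i^\star),\qquad C_i(b)=g_i'(b),\qquad N_i(b)=N_{ii}(\alpha_i^\star+b).$$
With $J_i=l_i^2+I_z/m$, define the *effective damping*
$$D(b)=J_1C_1(b)+J_2C_2(b)+\bar L\bigl(l_1N_1(b)-l_2N_2(b)\bigr). \tag{4}$$
Without an argument, $C_i$, $N_i$, and $D$ are evaluated at $b=0$. Finally, set
$$k=l_2C_2-l_1C_1,\qquad D_0=J_1C_1+J_2C_2,\qquad B=(l_1+l_2)^2/m .$$
Understeer means $k>0$. The quasi-static Jacobian $\tilde A=f'(0)$ satisfies
$$I_z\operatorname{tr}\tilde A=-\epsilon D_0,\qquad I_z\det\tilde A=k+\epsilon^2BC_1C_2. \tag{5}$$

## 3 Stability

Section 3.1 addresses local stability. Section 3.2 develops a reduction that retains the tire lag. Sections 3.3 and 3.4 apply it at fixed and at high speed, respectively.

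### 3.1 Local stability in an explicit parameter range

A star on an operator denotes evaluation at $\alpha^\star$. The transfer matrix from slip to force is
$$T(s)=\operatorname{diag}\{T_1(s),T_2(s)\}=\hat F'(\alpha^\star)-s\mathscr K^\star(s-\mathscr A^\star)^{-1}\hat z'(\alpha^\star).$$
By (2) and the identity $(s-\mathscr A^\star)^{-1}=-(\mathscr A^\star)^{-1}+s(s-\mathscr A^\star)^{-1}(\mathscr A^\star)^{-1}$, there are $n_i,\bar n_i>0$ such that
$$|T_i(s)-C_i|\le n_i|s|,\qquad |T_i(s)-C_i+N_is|\le\bar n_i|s|^2,\qquad \operatorname{Re}s\ge0. \tag{6}$$
For instance, any $n_i\ge\|\mathscr K^\star\|\|\hat z'(\alpha^\star)\|\|\mathscr Q\|/\omega$ and $\bar n_i=n_i\|\mathscr Q\|/\omega$ will do. These constants are independent of $v_x$ and $\tau$.

Expanding a $2\times2$ determinant gives the characteristic function
$$
\begin{aligned}
\Delta(\lambda)&=I_z\det\bigl(\lambda-A_1-G_1T(\tau\lambda)A_2\bigr)\\
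&=I_z\lambda^2+\epsilon\lambda(J_1T_1+J_2T_2)+l_2T_2-l_1T_1+\epsilon^2BT_1T_2,
\end{aligned}
$$
where $T_i=T_i(\tau\lambda)$. It will be compared with $\Delta_0(\lambda)=I_z\lambda^2+a_1\lambda+a_0$, where
$$a_0=k+\epsilon^2BC_1C_2,\qquad a_1=\epsilon D-\epsilon^2\tau B(C_1N_2+C_2N_1).$$
Write $T_1T_2-C_1C_2=C_2(T_1-C_1)+C_1(T_2-C_2)+(T_1-C_1)(T_2-C_2)$. Then (6) yields
$$|\Delta(\lambda)-\Delta_0(\lambda)|\le q|\lambda|^2,\qquad\operatorname{Re}\lambda\ge0, \tag{7}$$
with
$$q=\epsilon\tau(J_1n_1+J_2n_2)+\tau^2(l_1\bar n_1+l_2\bar n_2)+\epsilon^2\tau^2B\bigl(|C_1|\bar n_2+|C_2|\bar n_1+n_1n_2\bigr).$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $v_x,\tau_z>0$ satisfy*
$$a_0\neq0,\qquad q<I_z,\qquad 2a_0q^2<I_za_1^2. \tag{8}$$
*If $a_0>0$ and $a_1>0$, the equilibrium of (1) is locally exponentially stable in $\mathbb R^2\times\mathcal H$. Otherwise it is unstable.*

*Proof.* For purely imaginary $\lambda\ne0$ and $\nu=|\lambda|^{-2}$,
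$$|\Delta_0(\lambda)|^2/|\lambda|^4=(I_z-a_0\nu)^2+a_1^2\nu .$$
If $a_0<0$, this exceeds $I_z^2>q^2$. If $a_0>0$, put $y=a_0\nu/I_z$. By (8), the expression exceeds $q^2(1-y)^2+2q^2y\ge q^2$.

Thus $|\Delta_0(\lambda)|>q|\lambda|^2$ on the imaginary axis, including at $\lambda=0$. The same holds for large $|\lambda|$, since $q<I_z$. By (7) and Rouché's theorem, $\Delta$ has no imaginary zeros, and it has as many zeros in the right half-plane as $\Delta_0$. There are none exactly when $a_0,a_1>0$.

With $u=(x,\zeta)$, system (3) has the form $\dot u=\mathscr Gu+o(\|u\|)$, where
$$\mathscr G(x,\zeta)=\Bigl(\tilde Ax+G_1\mathscr K^\star\zeta,\ \ \tau^{-1}\mathscr A^\star\zeta-\hat z'(\alpha^\star)A_2(\tilde Ax+G_1\mathscr K^\star\zeta)\Bigr).$$
No derivative of $\Sigma$ is needed, because $\Sigma(\alpha)-\Sigma(\alpha^\star)$ only multiplies terms that are linear in $\zeta$. For $\operatorname{Re}\lambda\ge0$, the eigenvalue equation gives
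$$\zeta=-\tau\lambda(\tau\lambda-\mathscr A^\star)^{-1}\hat z'(\alpha^\star)A_2x .$$
Hence such a $\lambda$ is an eigenvalue if and only if $\Delta(\lambda)=0$.

The operator $\mathscr G$ is a bounded finite-rank perturbation of $\operatorname{diag}\{0,\mathscr A^\star/\tau\}$. Compact perturbations preserve the essential growth bound, which is therefore negative. It follows that the spectrum in $\operatorname{Re}\lambda\ge0$ consists of finitely many eigenvalues of finite multiplicity, and that the semigroup decays exponentially on the complementary spectral subspace (Engel and Nagel 2000, Proposition IV.2.12 and Theorem V.3.1).

Split $u=u_++u_-$ accordingly. In an equivalent norm, and for some $\mu>0$,
$$\|e^{t\mathscr G}u_+\|\ge e^{\mu t}\|u_+\|,\qquad \|e^{t\mathscr G}u_-\|\le e^{-\mu t}\|u_-\|,\qquad t\ge0.$$
By variation of constants, the right Dini derivatives along solutions satisfy
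$$\tfrac{d}{dt}\|u_+\|\ge\mu\|u_+\|-o(\|u\|),\qquad \tfrac{d}{dt}\|u_-\|\le-\mu\|u_-\|+o(\|u\|).$$
If the unstable subspace is trivial, this proves local exponential stability. Otherwise, take an arbitrarily small nonzero initial state in that subspace. Then $\|u_+\|-\|u_-\|$ grows at least like $e^{\mu t/2}$ until $u$ leaves a fixed ball. ∎

At a fixed speed, $q\to0$ and $a_1\to\epsilon D_0$ as $\tau\to0$. By (5), Theorem 3.1 therefore contains Theorem 3.1 of Romano et al. (2026a). It also gives the converse whenever $\tilde A$ has no imaginary eigenvalues.

Let $\tau_z^*(v_x)$ now denote the optimal threshold: the supremum of those $\bar\tau$ for which local exponential stability holds at speed $v_x$ for all $\tau\in(0,\bar\tau)$. Define
$$L_c=\frac{J_1C_1+J_2C_2}{l_2N_2-l_1N_1}\quad\text{if } l_2N_2>l_1N_1,\qquad L_c=\infty\quad\text{otherwise}.$$

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, fix the tire data and suppose that $\tilde A$ is Hurwitz at all sufficiently high speeds. For fixed $\bar L$ and all sufficiently large $v_x$, the equilibrium is locally exponentially stable if $\bar L<L_c$, and unstable if $\bar L>L_c$. Moreover,*
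$$\lim_{v_x\to\infty}v_x\,\tau_z^*(v_x)=L_c .$$

*Proof.* By (5), $D_0>0$, and $a_0>0$ at high speed. Uniformly for $\bar L$ in a bounded set, $a_0=O(1)$, $q=O(\epsilon^2)$, and $a_1=\epsilon D+O(\epsilon^3)$. Wherever $|D|$ is bounded away from zero, (8) thus holds for small $\epsilon$, and $a_1$ has the sign of $D$.

If $L_0<L_c$, then $D$ has a positive lower bound for $\bar L\in(0,L_0]$. This gives stability and $\liminf v_x\tau_z^*\ge L_0$. If $\bar L>L_c$, then $D<0$. This gives instability and $\limsup v_x\tau_z^*\le\bar L$. ∎

**Remark 1.** Let $k>0$ and fix $\bar L$. Locally uniformly in $\lambda$, $\Delta(\lambda)=I_z\lambda^2+\epsilon D\lambda+k+O(\epsilon^2)$. The yaw eigenvalues therefore have real part $-D/(2I_zv_x)+O(v_x^{-2})$, whereas the quasi-static model predicts $-D_0/(2I_zv_x)$. Unless $l_1N_1=l_2N_2$, the relative error in the damping does not vanish at high speed.

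### 3.2 Analysis via singular perturbation theory

In this section $\epsilon$ ranges over a bounded set, $\tau\le1$, and solutions are considered while $|x|\le R$. Constants may depend on $R$, but not on $\epsilon$ or $\tau$.

#### 3.2.1 Boundary layer PDE subsystem

Put $Z=\langle\zeta,\mathscr Q\zeta\rangle$ and $P(y)=\mathscr K(y)\mathscr A(y)^{-1}$. By the resolvent identity, $P$ is locally Lipschitz. It takes values in a Hilbert space, so $P(\alpha(t))$ has a derivative $\dot P$ almost everywhere. From (3),
$$|\dot x|+|\dot\alpha|+\|\dot P\|\le c(|x|+\|\zeta\|), \tag{9}$$
and
$$
\tau\dot Z\le-2\omega\|\zeta\|^2+c\tau|\dot\alpha|\|\zeta\|,\qquad
\tau\frac{d}{dt}\bigl(P(\alpha)\zeta\bigr)=\mathscr K(\alpha)\zeta+\tau N(\alpha)\dot\alpha+\tau\dot P\zeta. \tag{10}
$$
Here and below, differential relations are understood in integrated form on every time interval.

To justify (10) for mild solutions, write the second equation of (3) as $\tau\dot\zeta=\mathscr A(0)\zeta+h(t)$, with $h$ continuous. Approximate $h$ uniformly by $C^1$ functions and the initial state by elements of $\mathscr D$, keeping $\alpha(t)$ unchanged. The resulting classical solutions converge uniformly to $\zeta$ and satisfy (10) up to errors that tend to zero.

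#### 3.2.2 Corrected ODE subsystem

Introduce
$$w=x-\tau G_1P(\alpha)\zeta,\qquad f_\tau(x)=f(x)-\tau G_1N(\alpha^\star+A_2x)A_2f(x).$$
By (9), (10), and Young's inequality, for small $\tau$,
$$|x-w|\le c\tau\|\zeta\|,\qquad \tau\dot Z\le-\omega\|\zeta\|^2+c\tau^2\min\{|x|^2,|w|^2\}. \tag{11}$$
The second relation in (10) cancels the coupling term in (3), leaving
$$\dot w=f_\tau(x)-\tau G_1\bigl[N(\alpha)A_2G_1\mathscr K(\alpha)+\dot P\bigr]\zeta. \tag{12}$$
Set $\omega_1=\omega/(2\|\mathscr Q\|)$.

**Lemma 3.1.** *Given $R,c_0,\eta>0$, every sufficiently large $K$ admits $\tau_0>0$ with the following property. Let $\tau\le\tau_0$ and $Y=K\tau^2Z$. Let $\Phi$ be $C^1$ on an open set $O\subset\{|w|<R\}$, with $|\nabla\Phi(w)|\le c_0|w|$. Then, while $|x|\le R$ and $w\in O$,*
$$\frac{d}{dt}\bigl[\Phi(w)+Y\bigr]\le\nabla\Phi(w)\cdot f_\tau(w)+\eta\tau|w|^2-\frac{\omega_1}{\tau}Y. \tag{13}$$

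*Proof.* Let $\eta'>0$. By uniform continuity, $\|N(y)-N(y')\|\le\eta'+c_{\eta'}|y-y'|$ on any fixed compact set. Since $|f(w)|\le c|w|$, it follows that
$$|f_\tau(x)-f_\tau(w)|\le c\eta'\tau|w|+c_{\eta'}|x-w| .$$
Together with (9), (11), and (12), this gives
$$|\dot w-f_\tau(w)|\le c\eta'\tau|w|+c_{\eta'}\tau\|\zeta\|(1+\|\zeta\|).$$
Multiply by $c_0|w|$, choose $\eta'$ small, and use $|w|\le R$ and Young's inequality. For some $c'$ independent of $\tau$,
$$\tfrac{d}{dt}\Phi(w)\le\nabla\Phi(w)\cdot f_\tau(w)+\tfrac{\eta}{2}\tau|w|^2+c'\tau\|\zeta\|^2 .$$
By (11), $\dot Y\le-K\omega\tau\|\zeta\|^2+cK\tau^3|w|^2$. Take $K\ge2c'/\omega$, and then $\tau_0$ with $cK\tau_0^2\le\eta/2$. Adding the two inequalities gives (13). ∎

Because $\eta$ is arbitrary, the lemma remains useful when the damping of the ODE is itself of order $\tau$.

**Lemma 3.2.** *Fix a bounded open set $O\ni0$, a compact set $\mathcal C\subset O$, and constants $c_0,\nu,\rho,\eta,\lambda_0>0$. There are $\tau_0,\kappa,M>0$ with the following property. Let $\tau\le\tau_0$ and $0<\lambda\le\lambda_0$, and let $\Phi\in C^1(O)$ satisfy:*

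- *(a) $c_0^{-1}|w|^2\le\Phi(w)\le c_0|w|^2$ and $|\nabla\Phi(w)|\le c_0|w|$;*
- *(b) $\{w\in O:\Phi\le\nu\}$ is compact, and the $\rho$-neighborhood of $\mathcal C$ lies in $\{w\in O:\Phi\le\nu-\rho\}$;*
- *(c) $\nabla\Phi\cdot f_\tau\le-2\lambda\Phi-\eta\tau|w|^2$ on $O$.*

*Then every solution with $x(0)\in\mathcal C$ and $\|\zeta(0)\|\le\kappa/\tau$ is global, and*
$$|x(t)|+\|\zeta(t)\|\le Me^{-\lambda t}\bigl(|x(0)|+\|\zeta(0)\|\bigr),\qquad t\ge0. \tag{14}$$

*Proof.* Take $R=1+\sup_O|w|$. By (11), $|x-w|^2\le cY/K$ while $|x|\le R$. Choose $K$ in Lemma 3.1 so large that $Y\le\nu$ implies $|x-w|\le1/2$. Require also $\omega_1/\tau_0\ge2\lambda_0$.

Initially, $|x-w|\le c\kappa$ and $Y\le cK\kappa^2$. For small $\kappa$, condition (b) gives $w(0)\in O$ and $V(0)<\nu$, where $V=\Phi(w)+Y$.

While $|x|\le R$ and $w\in O$, (13) and (c) give $\dot V\le-2\lambda V$. Hence $w$ stays in a compact subset of $O$, $|x|\le R-1/2$, and $\zeta$ stays bounded. The solution is therefore global, and the inequality holds for all time. In particular,
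$$|x(t)|^2\le cV(t)\le ce^{-2\lambda t}\bigl(|x(0)|^2+\|\zeta(0)\|^2\bigr).$$
Finally, (11) gives $\dot Z\le-(2\omega_1/\tau)Z+c\tau|x|^2$. Integrating this inequality yields the same type of bound for $Z$. ∎

### 3.3 Region of attraction for sufficiently small $\tau_z$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, fix $v_x$ and suppose that the eigenvalues of $\tilde A$ have real parts below $-\sigma<0$. Let $\mathcal C$ be any compact subset of the region of attraction $\mathcal B$ of the origin for $\dot x=f(x)$. There are $\tau_0,\kappa,M>0$ such that, for $\tau_z\le\tau_0$, every solution with $x(0)\in\mathcal C$ and $\|\zeta(0)\|\le\kappa/\tau_z$ is global and satisfies (14) with $\lambda=\sigma$.*

*Proof.* The field $\tilde f=f/\sqrt{1+|f|^2}$ is $C^1$ and complete. It has the same Jacobian at zero and the same region of attraction as $f$. Let $\Xi_t$ be its flow, and set
$$\Phi(x)=\int_0^\infty e^{2\sigma t}|\Xi_t(x)|^2\,dt .$$
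Orbits from a compact subset of $\mathcal B$ enter any given neighborhood of zero in a uniform time. Hence, for some $\sigma'>\sigma$ and on each such subset,
$$|\Xi_t(x)|\le ce^{-\sigma't}|x|,\qquad \|\Xi_t'(x)\|\le ce^{-\sigma't}.$$
Thus $\Phi\in C^1(\mathcal B)$, with $\Phi\le c|x|^2$ and $|\nabla\Phi|\le c|x|$ on compact subsets. Since $|\tilde f(x)|\le c|x|$ globally, also $\Phi\ge|x|^2/c$ globally.

Outside $\mathcal B$, orbits avoid a ball around zero, so $\Phi=\infty$. By Fatou's lemma, $\Phi$ is lower semicontinuous. Its sublevel sets are therefore compact subsets of $\mathcal B$.

Take $\nu>\max_{\mathcal C}\Phi$ and $O=\{\Phi<\nu+1\}$. On $O$,
$$\nabla\Phi\cdot f=-\sqrt{1+|f|^2}\,\bigl(2\sigma\Phi+|x|^2\bigr),\qquad |f_\tau-f|\le c\tau|x| .$$
For small $\tau$, Lemma 3.2 applies with $\lambda=\sigma$ and $\eta=1$. ∎

### 3.4 Region of attraction for sufficiently large $v_x$

Now fix $\bar L$ and the tire data, and assume $k>0$. As $\epsilon\to0$, both $f$ and $f_\tau$ tend to
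$$f_0(x)=\bigl(-\varrho,\ W'(b)/I_z\bigr),\qquad W(b)=\int_0^b\bigl(l_2g_2(y)-l_1g_1(y)\bigr)dy .$$
This field conserves the yaw energy $H(x)=I_z\varrho^2/2+W(b)$, and $W''(0)=k$.

Let $\mathcal J$ be the largest open interval around zero on which $bW'(b)>0$ for $b\neq0$. Let $E_{\max}\in(0,\infty]$ be the smaller of the limits of $W$ at its two ends. For $E<E_{\max}$, the set
$$\Omega(E)=\{x:\ b\in\mathcal J,\ H(x)\le E\}$$
is compact and consists of the origin and closed orbits of $f_0$. The union of these sets is the *potential well*.

On $\Omega(E)$, the energy $H$ is comparable to $|x|^2$. The angular velocity of $f_0$, namely $(bW'(b)/I_z+\varrho^2)/|x|^2$, has a positive lower bound there, so the periods are bounded.

Let $\langle\cdot\rangle_E$ denote the time average over the orbit $\partial\Omega(E)$. The *averaged damping* is
$$
\gamma(E)=\frac{\langle D(b)\varrho^2\rangle_E}{E}
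=\frac{2}{I_zE}\,\frac{\int D(b)\,(E-W(b))^{1/2}\,db}{\int (E-W(b))^{-1/2}\,db},\qquad \gamma(0)=\frac{D(0)}{I_z}, \tag{15}
$$
where the integrals run between the turning points.

This function is continuous on $[0,E_{\max})$. To check continuity at zero, average the derivative of $b\varrho$ along an orbit. This gives $\langle I_z\varrho^2\rangle_E=\langle bW'\rangle_E=(2+o(1))\langle W\rangle_E$, whence $\langle I_z\varrho^2\rangle_E/E\to1$.

**Lemma 3.3.** *Given $\bar E<E_{\max}$ and $\eta>0$, there is a $C^1$ function $\Psi$ on the well, independent of $\epsilon$, with $|\Psi|\le c|x|^2$ and $|\nabla\Psi|\le c|x|$ on $\Omega(\bar E)$. For small $\epsilon$, the function $\Phi=H+\epsilon\Psi$ satisfies*
$$|\nabla\Phi\cdot f_\tau+\epsilon\gamma(H)H|\le\eta\epsilon H\quad\text{on }\Omega(\bar E). \tag{16}$$

*Proof.* The functions $C_i(b)$ and $N_i(b)$ are continuous, and $A_2f(x)=(-\varrho,-\varrho)+O(\epsilon|x|)$. Therefore, uniformly on compact sets,
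$$
f_\tau(x)=f_0(x)-\epsilon\left(\frac{g_1+g_2}{m},\ \frac{l_1^2C_1+l_2^2C_2+\bar L(l_1N_1-l_2N_2)}{I_z}\,\varrho\right)+o(\epsilon)|x|. \tag{17}
$$
In this proof, all coefficients are evaluated at $b$. The function $\Psi_1=(I_z/m)\varrho(g_1+g_2)$ satisfies
$$\nabla\Psi_1\cdot f_0=W'(g_1+g_2)/m-(I_z/m)(C_1+C_2)\varrho^2 .$$
Combining this with (4) and (17),
$$\nabla(H+\epsilon\Psi_1)\cdot f_\tau=-\epsilon D(b)\varrho^2+o(\epsilon)|x|^2. \tag{18}$$

Choose a smooth $\tilde D$ with $|\tilde D(b)-D(b)|\le\eta'\le1$ on $\Omega(\bar E)$, and put $S(x)=\tilde D(b)\varrho^2$. Let $\varphi_t$ be the flow of $f_0$, which is $C^1$. For $t_a>0$, define
$$\Psi_2(x)=-\int_0^{t_a}\Bigl(1-\frac{t}{t_a}\Bigr)S(\varphi_t(x))\,dt .$$
Integration by parts gives
$$\nabla\Psi_2\cdot f_0=S-\frac1{t_a}\int_0^{t_a}S\circ\varphi_t\,dt .$$
Since the periods are bounded and $|S|\le cH$, the last average differs from $\gamma(H)H$ by at most $c(\eta'+1/t_a)H$. Also, $|S-D(b)\varrho^2|\le c\eta'H$.

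Fix $\eta'$ and $t_a$ so that these two errors total at most $\eta H/2$, and take $\Psi=\Psi_1+\Psi_2$. The bounds on $\Psi$ and $\nabla\Psi$ follow from the formulas. Since $\epsilon\nabla\Psi_2\cdot(f_\tau-f_0)=O(\epsilon^2|x|^2)$, (18) gives (16). ∎

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, fix $\bar L$ and the tire data. Suppose that $k>0$, and let $0<E_1<E_{\max}$.*

*(i) If $\gamma>2\sigma>0$ on $[0,E_1]$, there are $v_1,\kappa,M>0$ with the following property. For $v_x\ge v_1$, every solution with $x(0)\in\Omega(E_1)$ and $\|\zeta(0)\|\le\kappa v_x$ is global, and*
$$|x(t)|+\|\zeta(t)\|\le Me^{-\sigma t/v_x}\bigl(|x(0)|+\|\zeta(0)\|\bigr).$$

*(ii) For all $\eta,R_0>0$, there is $v_1$ with the following property. If $v_x\ge v_1$, $x(t)\in\Omega(E_1)$ on $[t_0,t_1]$, and $\|\zeta(t_0)\|\le R_0$, then $E(t)=H(x(t))$ satisfies*
$$\left|E(t_1)-E(t_0)+\frac1{v_x}\int_{t_0}^{t_1}\gamma(E)E\,dt\right|\le\eta\left(1+\frac{t_1-t_0}{v_x}\right). \tag{19}$$

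*(iii) Suppose that $\gamma(E_1)<0$, and that $\mathscr K$, $\hat z'$, and $\hat F'$ are bounded on $\mathbb R^2$. For every $R_0>0$ and all sufficiently large $v_x$, no solution with $x(0)\notin\Omega(E_1)$ and $\|\zeta(0)\|\le R_0$ converges to the equilibrium.*

*Proof.* (i) Choose $E_1<E_2<\bar E<E_{\max}$ and $\eta>0$ such that $\gamma\ge2\sigma+3\eta$ on $[0,\bar E]$. Let $O$ be the interior of $\Omega(\bar E)$, and take $\Phi$ from Lemma 3.3.

Since $\Phi=(1+O(\epsilon))H$, conditions (a) and (b) of Lemma 3.2 hold with $\mathcal C=\Omega(E_1)$, $\nu=E_2$, and constants independent of small $\epsilon$. By (16), for small $\epsilon$,
$$\nabla\Phi\cdot f_\tau\le-\epsilon(2\sigma+2\eta)H\le-2\sigma\epsilon\Phi-(\eta/\bar L)\tau H .$$
As $H$ is comparable to $|x|^2$, condition (c) holds with $\lambda=\sigma\epsilon$ and a fixed positive constant in place of $\eta$. Lemma 3.2 gives the claim.

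(ii) Choose $\bar E\in(E_1,E_{\max})$, and use a small $\eta'$ in Lemmas 3.1 and 3.3. By (11), $\|\zeta\|\le c(1+R_0)$ on $[t_0,t_1]$. Consequently,
$$|w-x|=O(\epsilon),\qquad Y=O(\epsilon^2),\qquad \Phi(w)=H(x)+O(\epsilon),$$
and $w$ lies in the interior of $\Omega(\bar E)$. Apply (13) to $\Phi$ and to $-\Phi$, integrate, and use (16). This gives
$$\left|E(t_1)-E(t_0)+\epsilon\int_{t_0}^{t_1}\gamma(H(w))H(w)\,dt\right|\le O(\epsilon)+c\eta'\epsilon(t_1-t_0),$$
with $c$ independent of $\eta'$. Uniform continuity of $E\mapsto\gamma(E)E$ now yields (19).

(iii) Under the global bounds, the estimates for $\dot x$ in (9) and for $\dot Z$ in (10) hold for all $x$. Hence
$$\tfrac{d}{dt}\bigl(Z-|x|^2\bigr)\le-(2\omega/\tau)\|\zeta\|^2+c\bigl(|x|^2+\|\zeta\|^2\bigr).$$
For small $\tau$, the right side is nonpositive whenever $Z\ge|x|^2$. Thus $Z(t)\le Z(0)+|x(t)|^2$. In particular, $\|\zeta\|$ is bounded by a fixed constant whenever $x\in\Omega(E_1)$.

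Choose $E'\in(0,E_1)$ and $c'>0$ such that $\gamma(E)E\le-c'$ on $[E',E_1]$. A convergent solution must cross the corresponding annulus. So there is an interval $[t_0,t_1]$ on which it stays in the annulus, with $E(t_0)=E_1$ and $E(t_1)=E'$. By (19),
$$E'-E_1\ge(c'-\eta)\epsilon(t_1-t_0)-\eta .$$
This is impossible for $\eta<\min\{c',E_1-E'\}$. ∎

**Remark 2.** Suppose that $D(0)>0$. If $\gamma$ has no zero, every compact subset of the well is attracted at high speed. If $\gamma$ changes sign at its first zero $E_c$ and the global bounds hold, (i) and (iii) together identify the limit. For bounded initial tire deformations, the set of attracted $x(0)$ then lies between $\Omega(E_c-o(1))$ and $\Omega(E_c+o(1))$.

**Remark 3.** Suppose that $\gamma$ has a strict sign on $[E',E'']\subset(0,E_{\max})$. At high speed, (19) shows that a solution with bounded $\zeta$ cannot cross this annulus against the direction of $\dot E=-\epsilon\gamma(E)E$. It also shows that the solution leaves the annulus within a time $O(v_x)$.

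## 4 Stabilization

The regional results carry over to static feedback. Part (i) below extends Theorem 4.1 of Romano et al. (2026a), which is local.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) At a fixed speed, let $U=U^\star+Fx$. Then Theorem 3.2 holds with $f$, $\tilde A$, and $\mathcal B$ replaced by their closed-loop counterparts.*

*(ii) Let $k>0$, $\delta_1=\delta_1^\star-\ell(r-r^\star)/v_x$, and $\delta_2=\delta_2^\star$, with $\ell\in\mathbb R$ fixed. Then Theorem 3.3 holds with $D(b)$ replaced by $D(b)+\ell l_1C_1(b)$ in (15).*

*Proof.* In (i), feedback replaces $A_2$ by $A_2+G_2F$ in (3). Sections 3.2 and 3.3 use only a bound on that matrix.

In (ii), the entry $\epsilon l_1$ of $A_2$ becomes $\epsilon(l_1+\ell)$. The field $f_0$ and the leading term of $A_2f$ are unchanged. In (17), $l_1^2C_1$ becomes $l_1(l_1+\ell)C_1$. This gives (18) with the stated damping, and the remaining steps are unaffected. ∎

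If $C_1(b)>0$ on $\mathcal J$, a yaw-rate gain of order $1/v_x$ therefore suffices to attract any prescribed compact subset of the well at high speed.

## 5 Analytical examples

### 5.1 Dahl tires

Consider tires with a constant friction coefficient, no micro-damping or viscous terms, and an unregularized absolute value. The axle index is dropped where possible.

Let $\bar p\in C^1([0,1];\mathbb R_{\ge0})$ be the pressure distribution, with integral one, and let $\Pi\zeta=\int_0^1\bar p\zeta\,d\xi$. Let $L$ be the patch length and $\psi\in[0,1)$ the carcass parameter. Put $\vartheta=\psi/(1-\psi)$ and $\varsigma(y)=\bar\sigma_0|y|/\bar\mu$, where $\bar\sigma_0$ is the micro-stiffness and $\bar\mu$ the friction coefficient. For a vertical load $F_z$, the tire equations of Romano et al. (2026a) can be written as
$$\frac{L}{v_x}\partial_tz=(I-\psi\Pi)\bigl(-\partial_\xi z-\varsigma(\alpha)z+2\alpha\bigr),\qquad F_y=F_z\bar\sigma_0\Pi z. \tag{20}$$
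Note that $(I-\psi\Pi)^{-1}=I+\vartheta\Pi$.

**Proposition 5.1.** *Suppose that each axle satisfies one of the following: (a) $\psi=0$; (b) $\bar p\equiv1$ and $\psi\le3/4$; (c) $\bar p>0$ and $\bar p'<0$ on $[0,1]$. Then Assumptions 2.1 and 2.2 and the global bounds of Theorem 3.3(iii) hold. At slip $y$, each axle has stiffness $C=2F_z\bar\sigma_0\Pi(\xi e^{-\varsigma\xi})>0$ and lag $\bar LN=C\,d(y)$, where*
$$d(y)=L\left[\frac{\Pi(\xi^2e^{-\varsigma\xi})}{2\,\Pi(\xi e^{-\varsigma\xi})}+\vartheta\,\Pi\Bigl(\frac{1-e^{-\varsigma\xi}}{\varsigma}\Bigr)\right]. \tag{21}$$
*The relaxation length $d(y)$, extended by continuity to $y=0$, is strictly decreasing in $|y|$.*

*Proof.* Up to the factor $\bar L/L$, the generator is $\mathscr B\zeta=-(I-\psi\Pi)(\zeta'+\varsigma\zeta)$.

In cases (a) and (b), let $\mathscr Q$ be multiplication by $e^{-\xi}$. In (a), $\langle\mathscr B\zeta,\mathscr Q\zeta\rangle\le-Z/2$. In (b), with $j=\int e^{-\xi}\zeta\,d\xi$,
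$$\langle\mathscr B\zeta,\mathscr Q\zeta\rangle=-\frac{\zeta(1)^2}{2e}-\frac Z2+\psi j\zeta(1)-\varsigma(Z-\psi j\,\Pi\zeta).$$
Cauchy–Schwarz gives $j^2\le(1-e^{-1})Z$ and $(\Pi\zeta)^2\le(e-1)Z$. For $\psi\le3/4$, the last bracket is thus nonnegative. The other terms sum to at most $-\frac12(1-(e-1)\psi^2)Z$, and $(e-1)\psi^2<1$.

In (c), take $\mathscr Q=\bar p(I+\vartheta\Pi)$. Then
$$\langle\mathscr B\zeta,\mathscr Q\zeta\rangle=-\int\bar p\zeta(\zeta'+\varsigma\zeta)\,d\xi\le\frac12\int\bar p'\zeta^2\,d\xi .$$
In all three cases $\mathscr B$ is boundedly invertible, so it generates a semigroup by the Lumer–Phillips theorem.

The steady state is $\hat z=2y(1-e^{-\varsigma\xi})/\varsigma$, and $\partial_y\hat z=2\xi e^{-\varsigma\xi}$. This gives Assumption 2.2, the global bounds, and the formula for $C$.

The function $n=-\mathscr B^{-1}\partial_y\hat z$ solves $n'+\varsigma n=(I+\vartheta\Pi)\partial_y\hat z$ with $n(0)=0$. Hence
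$$n=\xi^2e^{-\varsigma\xi}+\vartheta\,(\Pi\partial_y\hat z)\,(1-e^{-\varsigma\xi})/\varsigma ,$$
and $\bar LN=LF_z\bar\sigma_0\Pi n$ gives (21).

The first term in the bracket of (21) is half the mean of $\xi$ under the weight $\bar p\,\xi e^{-\varsigma\xi}$. Its derivative in $\varsigma$ is minus half the variance, which is negative. The second term is nonincreasing in $\varsigma$. ∎

For these tires, with $d_i$ evaluated at slip $\alpha_i^\star+b$,
$$D(b)=(J_1+l_1d_1)C_1(b)+(J_2-l_2d_2)C_2(b).$$
Thus $D(b)>0$ for every $b$ whenever the rear relaxation length at zero slip satisfies
$$d_2(0)\le l_2+\frac{I_z}{ml_2}. \tag{22}$$
Under (22), at any understeer equilibrium, every compact subset of the well is attracted at high speed. The right side of (22) is typically above two meters for a passenger car, so the condition holds with a wide margin.

### 5.2 An explicit speed range

Take $\alpha^\star=0$ and case (b) of Proposition 5.1. Write $d_i=d_i(0)=L_i(1/3+\vartheta_i/2)$. With $s_i=L_is/\bar L$, solving the linearization of (20) gives
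$$\frac{T_i(s)}{C_i}=\frac{h(s_i)}{1+\vartheta_is_ih(s_i)/2},\qquad h(s)=2\int_0^1(1-\xi)e^{-s\xi}\,d\xi .$$
For $\operatorname{Re}s\ge0$,
$$|h|\le1,\qquad |h-1|\le|s|/3,\qquad |h-1+s/3|\le|s|^2/12 .$$
Moreover, $sh/2=1-\int_0^1e^{-s\xi}d\xi$ has nonnegative real part. Hence $\tilde T=T_i/C_i$ satisfies $|\tilde T|\le1$.

The identity $\tilde T=h-\vartheta_is_ih\tilde T/2$ then gives $|\tilde T-1|\le(d_i/L_i)|s_i|$. Using $|1-h\tilde T|\le|1-h|+|1-\tilde T|$, it also gives
$$\Bigl|\tilde T-1+\frac{d_i}{L_i}s_i\Bigr|\le\Bigl(\frac1{12}+\frac{\vartheta_i}3+\frac{\vartheta_i^2}4\Bigr)|s_i|^2\le\frac{d_i^2}{L_i^2}|s_i|^2 .$$
One may therefore take $\tau n_i=\epsilon C_id_i$ and $\tau^2\bar n_i=\epsilon^2C_id_i^2$ in (6).

Consider the vehicle in Table 1 of Romano et al. (2026a). That table does not list a pressure distribution, and a uniform one is used here. In SI units, $m=1300$, $I_z=2000$, and the axle data are as follows.

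| Axle | $l_i$ | $L_i$ | $\psi_i$ | $C_i$ | $d_i$ | $J_i$ |
|---|---|---|---|---|---|---|
| Front | 1.4 | 0.11 | 0.08 | 70224 | 0.04145 | 3.4985 |
| Rear | 1.0 | 0.09 | 0.08 | 90061.2 | 0.03391 | 2.5385 |

Then $k=-8252.4$ and $BC_1C_2\approx2.802\times10^7$, and
$$q\le18220\,\epsilon^2+1.2\times10^5\epsilon^4,\qquad v_xa_1\ge4.75\times10^5-2.12\times10^6\epsilon^2,\qquad v_x^2a_0\le2.81\times10^7 .$$
For $v_x\ge4$, these bounds give $q\le1610<I_z$ and $v_xa_1\ge3.4\times10^5$. Consequently,
$$2v_x^2a_0q^2<1.5\times10^{14}<2.3\times10^{14}<I_zv_x^2a_1^2 .$$
By Theorem 3.1, straight running of the full ODE-PDE model is locally exponentially stable for
$$4\ \mathrm{m\,s^{-1}}\le v_x<v_c=\sqrt{BC_1C_2/|k|}\approx58.3\ \mathrm{m\,s^{-1}},$$
and unstable for every $v_x>v_c$. The open-loop run reported as unstable in that paper, at $50\ \mathrm{m\,s^{-1}}$, starts from a large perturbation and does not test this local statement.

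### 5.3 Instability at all high speeds

Take $\alpha^\star=0$ and $k>0$. Let the two axles satisfy Proposition 5.1 and share $\bar p$, $L$, $\psi$, and $\bar\sigma_0/\bar\mu$. By (5), the quasi-static Jacobian is Hurwitz at every speed.

In this case $C_i(b)=C_iu(b)$, with $u$ even, positive, and integrable. Hence $W''=ku$, the well is the whole plane, and
$$D(b)=u(b)\bigl(D_0-k\,d(b)\bigr).$$
If $d(0)<D_0/k$, Theorem 3.3 shows that every bounded set of initial states is attracted at sufficiently high speed.

If $d(0)>D_0/k$, Corollary 3.1 shows that the equilibrium is unstable at all sufficiently high speeds. This happens in cases (a) and (b), which satisfy the assumptions of Romano et al. (2026a), when $L$ is large. In case (c), it happens for any $L$ if the carcass is soft enough. Such relaxation lengths are far beyond those of passenger cars. They show nonetheless that the high-speed reading of the earlier theorem does not follow from its hypotheses.

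The unstable motion can also be described. Suppose that
$$\frac{\int_{\mathbb R}u(b)d(b)\,db}{\int_{\mathbb R}u(b)\,db}<\frac{D_0}{k}<d(0).$$
This range is nonempty, since $d$ is strictly decreasing in $|b|$. For some $b_1>0$, $D(b)$ is then negative for $|b|<b_1$ and positive for $|b|>b_1$.

By (15), $\gamma(E)$ has the sign of $\int D(b)(E-W(b))_+^{1/2}\,db$. This integral is negative for $0<E\le W(b_1)$. For larger $E$, dividing it by $(E-W(b_1))^{1/2}$ gives
$$\int_{\mathbb R} D(b)\left(1+\frac{W(b_1)-W(b)}{E-W(b_1)}\right)_+^{1/2}db .$$
The last expression is strictly increasing in $E$ and tends to $\int_{\mathbb R}D(b)\,db>0$. So $\gamma$ has a single zero $E_o$, where it changes from negative to positive.

Apply Remark 3 on both sides of $E_o$, with (11) keeping $\zeta$ bounded. Fix $\eta>0$, a compact set of nonzero $x(0)$, and a bound on $\|\zeta(0)\|$. At sufficiently high speed, the corresponding solutions satisfy $|H(x(t))-E_o|\le\eta$ for all $t\ge cv_x$. The yaw energy thus settles near a positive level that is independent of the speed.

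## 6 Conclusions

For dissipative distributed tires with continuously differentiable steady states, local stability is decided by a quadratic polynomial throughout the explicit range (8). At a fixed speed and for a Hurwitz Jacobian, compact subsets of the quasi-static region of attraction are recovered as $\tau_z\to0$. At high speed and with fixed tire data, the tire lag contributes to the damping at leading order. Near understeer equilibria, the nonlinear motion is then governed by the averaged damping (15).

The thresholds in Theorems 3.2 and 3.3 have not been computed explicitly. The critical case $D(0)=0$, the low speeds at which (8) fails, and the high-speed limit for velocity-dependent friction are not covered.
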